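# SCALAR AVERAGES SUFFICE FOR THE REPRESENTABILITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer network with activation $z^k$ and roots-of-unity inputs obeys a dichotomy on a large enough random sample. If it can represent the target, its training and population losses are comparable at every parameter value. If it cannot, its training loss has a positive floor at every width. Anonymous (2027) proves this with error $O(\sqrt{k\log(k/\eta)/N})$ for $N$ samples and failure probability $\eta$. That proof uses the matrix Bernstein inequality, a theorem transferring it to sampling without replacement, Serfling's inequality, and a perturbation bound for an inverse matrix. We give a proof that needs none of them. Trigonometric interpolation writes the relative sampling error of every squared norm in the class as a convex combination of the same $2k+1$ sample means. One scalar tail bound, proved here in full, controls these means and the target's Fourier coefficients. The floor is then the minimum of a quadratic in one real variable. We recover both principal theorems with all their rates, and the constants are explicit.

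## 1 INTRODUCTION

One estimate carries the representability dichotomy. The outputs of the holomorphic monomial network lie in a space $\mathcal F_k$ of dimension $k+1$, and a random training set must nearly preserve the norm of every function in that space. Anonymous (2027), which we call the source, builds its two principal theorems on this fact. Its Theorem 4, made quantitative by its Lemma 3 and Corollary A.7, couples the two losses for representable targets. Its Theorem 6 places the least training loss near the squared distance $\delta^2$ from the target to $\mathcal F_k$. We take these statements together as the main theorem and prove all of them.

**The concentration problem.** The difficulty is the dependence on $k$. Bounding the empirical Gram matrix entry by entry is elementary, but it loses a factor $\sqrt k$ and asks for about $k^2\log k$ samples. The source reaches $k\log k$ through the matrix Bernstein inequality, whose proof in Tropp (2015) rests on Lieb's concavity theorem. It then needs Gross & Nesme (2010) because the sample has no repetitions, and Serfling (1974) for the coefficients of the target.

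This class does not need matrix concentration. For $g\in\mathcal F_k$, the function $|g|^2$ is a trigonometric polynomial of degree at most $k$ in one variable. It is determined by its values at $2k+1$ equally spaced points of the circle. Those values are nonnegative and their mean is the squared norm of $g$, so they serve as weights in an average. The supremum over the class is therefore bounded by a maximum of $2k+1$ scalars, with no loss of a factor.

**Contributions.**

- **Conditioning from scalar averages.** We obtain the source's rate from an interpolation identity and Markov's inequality (Section 4.1). The identity is the classical circulant embedding of a Toeplitz matrix, written in terms of functions (Section 5).
- **The floor from one quadratic.** We derive the source's error bound, term for term, without estimating an inverse matrix (Section 4.3).
- **Explicit bounds.** One inequality, valid at every sample size, gives the general rate and the faster rates $O(1/N)$ and $O(N^{-3/4})$ for the quadratic tasks (Theorem 7).

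No result of the source is assumed, and no concentration theorem is quoted.

## 2 SETUP

Let $p$ be an odd prime, $1\le k<p$, $\omega=e^{2\pi i/p}$ and $G=(\mathbb Z_p)^2$. A network of width $H$ with complex parameters $\theta=(W,h)$ computes

$$g_\theta(a,b)=\sum_{j=1}^H h_j\,(W_{1j}\omega^a+W_{2j}\omega^b)^k .$$

**Tasks and losses.** A task $f:G\to\mathbb Z_p$ has target $T=\omega^f$, so $|T|=1$. We write $\operatorname{avg}_A$ for the mean over a nonempty finite set $A$. For $A\subseteq G$ put $\langle u,w\rangle_A=\operatorname{avg}_A u\bar w$ and $L_A(g)=\|g-T\|_A^2$. The training set $S$ is a uniformly random $N$-element subset of $G$, and $\mathbb E$ and $\Pr$ refer to its choice. The training loss is $L_S$ and the population loss is $L_G$.

**Coordinates on the class.** The characters $\phi_l(a,b)=\omega^{la+(k-l)b}$, $0\le l\le k$, are distinct and hence orthonormal on $G$. Their span is $\mathcal F_k$. To $g=\sum_l c_l\phi_l$ we attach the polynomial $Q(z)=\sum_l c_lz^l$. With $\xi(a,b)=\omega^{a-b}$,

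$$g=\omega^{kb}\,Q(\xi),\qquad \|g\|_G=\|c\|_2 . \tag{1}$$

Define $(M_A)_{lm}=\langle\phi_m,\phi_l\rangle_A$ and $(v_A)_l=\langle T,\phi_l\rangle_A$. Then $M_G=I$, and

$$\|g\|_A^2=c^\dagger M_Ac,\qquad L_A(g)=c^\dagger M_Ac-2\Re(c^\dagger v_A)+1. \tag{2}$$

The source prints the transpose of $M_S$, which has the same eigenvalues. Our index order is the one for which (2) holds.

**The two sampling errors.** Let $c_S$ and $C_S$ be the least and greatest eigenvalues of $M_S$, and set

$$\varepsilon=\|M_S-I\|_{\rm op}=\max_{\|c\|_2=1}|c^\dagger M_Sc-1|,\qquad \tau=\|v_S-v_G\|_2 .$$

For a failure probability $\eta\in(0,1)$, both will be compared with

$$r=4\sqrt{\frac{kt}{N}},\qquad\text{where } t=\log\frac{8k+6}{\eta}. \tag{3}$$

Whenever $k/\eta\ge2$ we have $t\le5\log(k/\eta)$, so $r\le 9\sqrt{k\log(k/\eta)/N}$. Thus $r$ can serve as both the $\varepsilon_N$ and the $\tau_N$ of the source.

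## 3 THE EXPRESSIBLE CLASS AND ITS DEFECT

Write $\Phi(A)=\min_{g\in\mathcal F_k}L_A(g)$. The representability defect is $\delta^2=\Phi(G)$, and we put $\beta=\|v_G\|_2$. The next two propositions collect algebraic facts from Kam et al. (2026) and the source. We include their short proofs for completeness.

**Proposition 1.**

1. *Every $g_\theta$ belongs to $\mathcal F_k$. If $H\ge k+1$, every member of $\mathcal F_k$ is some $g_\theta$.*
2. *$M_S\succ0$ if and only if $a-b$ takes at least $k+1$ values on $S$. This holds for every $S$ when $N>kp$.*
3. *If $M_A\succ0$, then $\Phi(A)=1-v_A^\dagger M_A^{-1}v_A$. In particular $\delta^2=1-\beta^2$.*

*(Proof: Appendix A.1.)*

**Proposition 2.** *For $f=ma+nb$ with $0\le m,n<p$, we have $\beta=1$ if $m+n=k$ and $\beta=0$ otherwise. For $ab$ and $a^2+b^2$, we have $\beta^2=(k+1)/p^2$. For $a^2+b$ and $a+b^2$, we have $\beta^2=1/p$. (Proof: Appendix A.2.)*

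At width $H\ge k+1$ a target is therefore representable exactly when $\beta=1$. This gives the criterion $m+n=k$ for linear tasks and excludes the four quadratic tasks.

## 4 THE SCALAR REDUCTION AND THE TWO THEOREMS

### 4.1 Conditioning from $2k+1$ averages

Let $U$ be the set of $(2k+1)$-th roots of unity. For $z\in U$ define a real function on $G$ by

$$X_z=\sum_{0<|j|\le k}(\xi/z)^j=2\Re\sum_{j=1}^k(\xi/z)^j .$$

This is a Dirichlet kernel with its constant term removed.

**Lemma 3.** *Every training set satisfies $\varepsilon\le\max_{z\in U}|\operatorname{avg}_S X_z|$.*

*Proof.* Take $g\in\mathcal F_k$ with $\|c\|_2=1$. On the unit circle, $|Q(z)|^2=\sum_{|j|\le k}\alpha_jz^j$ with $\alpha_0=1$. The exponents $-k,\dots,k$ are distinct modulo $2k+1$, so $\alpha_j=\operatorname{avg}_{z\in U}|Q(z)|^2z^{-j}$. Substituting this into $|g|^2=|Q(\xi)|^2=\sum_j\alpha_j\xi^j$ gives

$$|g|^2-1=\operatorname{avg}_{z\in U}\,|Q(z)|^2\,X_z . \tag{4}$$

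The weights $|Q(z)|^2$ are nonnegative and have mean $\alpha_0=1$. Averaging (4) over $S$ therefore shows that $\|g\|_S^2-1$ is a convex combination of the numbers $\operatorname{avg}_SX_z$. □

The only probabilistic tool we need is the following weak form of Bernstein's scalar bound.

**Lemma 4.** *Let $B,t>0$ and $N\ge Bt$. If $X:G\to\mathbb R$ satisfies $|X|\le B$ and $\operatorname{avg}_GX^2\le B$, then*

$$\Pr\Big(|\operatorname{avg}_SX-\operatorname{avg}_GX|>2\sqrt{Bt/N}\Big)\le2e^{-t}.$$

*Proof.* Every positive function $y$ on $G$ with mean $m$ satisfies Maclaurin's inequality

$$\mathbb E\prod_{x\in S}y(x)\le m^N. \tag{5}$$

To see this, suppose $y$ is not constant and choose two of its values $y_1<m<y_2$. By symmetry the left side equals $A_0+A_1(y_1+y_2)+A_2y_1y_2$, where the $A_i\ge0$ depend only on the other values. Replace the pair by $m$ and $y_1+y_2-m$. This keeps its sum and raises its product by $(m-y_1)(y_2-m)$, so the left side does not decrease. Each step makes at least one more value equal to $m$. We end at the constant function, where (5) is an equality.

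Now put $\mu=\operatorname{avg}_GX$, $\lambda=\sqrt{t/(BN)}$ and $y=e^{\lambda X}$. We have $|\lambda X|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. Hence $m\le1+\lambda\mu+\lambda^2B\le e^{\lambda\mu+t/N}$, and (5) gives

$$\mathbb E\,e^{\lambda N(\operatorname{avg}_SX-\mu)}\le e^t .$$

By Markov's inequality the exponent exceeds $2t=\lambda N\cdot2\sqrt{Bt/N}$ with probability at most $e^{-t}$. The same argument applies to $-X$. □

**Lemma 5.** *Let $r,t$ be as in (3), with $N\ge4kt$. With probability at least $1-\eta$, both $\varepsilon\le r$ and $\tau\le r$.*

*Proof.* Since $k<p$, the functions $1,\xi,\dots,\xi^k$ are orthonormal on $G$. Thus $\operatorname{avg}_GX_z=0$ and $\operatorname{avg}_GX_z^2\le4\|\sum_{j=1}^k(\xi/z)^j\|_G^2=4k$. Also $|X_z|\le2k$.

Apply Lemma 4 with $B=4k$ to the $2k+1$ functions $X_z$, and with $B=1$ to the $2k+2$ real and imaginary parts of the functions $T\overline{\phi_l}$. The total failure probability is at most $2(4k+3)e^{-t}=\eta$. When no bound fails, Lemma 3 gives $\varepsilon\le2\sqrt{4kt/N}=r$, and $\tau^2\le(2k+2)\cdot4t/N\le r^2$. □

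### 4.2 Coupled losses for representable targets

**Theorem 6** (Theorem 4, Lemma 3 and Corollary A.7 of the source). *Let $T\in\mathcal F_k$. For every $S$, every width and every $\theta$,*

$$c_S\,L_G(g_\theta)\le L_S(g_\theta)\le C_S\,L_G(g_\theta).$$

*If $N\ge4kt$, then $1-r\le c_S\le C_S\le1+r$ with probability at least $1-\eta$. If moreover $r\le\frac12$, then on that event $L_G(g_\theta)\le(1+2r)L_S(g_\theta)$ for all $\theta$ at once.*

*Proof.* The residual $g_\theta-T$ lies in $\mathcal F_k$. If $c$ is its coefficient vector, the two losses are $c^\dagger M_Sc$ and $\|c\|_2^2$, which gives the first claim. The rest follows from Lemma 5 and the inequality $(1-r)^{-1}\le1+2r$ for $0\le r\le\frac12$. □

The event does not depend on $\theta$, so the conclusion covers every iterate of every optimiser.

### 4.3 The floor for non-representable targets

**Theorem 7** (Theorem 6 of the source). *Let $f$ be any task. Every network has $L_S(g_\theta)\ge\Phi(S)$, whatever its width, and the following hold.*

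1. *If $a-b$ takes at least $k+1$ values on $S$, as it does when $N>kp$, then $\Phi(S)=1-v_S^\dagger M_S^{-1}v_S$. The population value is $\delta^2=1-\beta^2$.*
2. *For every $S$ with $\varepsilon<1$,*
$$|\Phi(S)-\delta^2|\le\Delta:=(\beta+\tau)^2\frac{\varepsilon}{1-\varepsilon}+2\beta\tau+\tau^2 . \tag{6}$$
*If $r\le\frac12$, then with probability at least $1-\eta$ this holds with $r$ in place of $\varepsilon$ and $\tau$.*
3. *For every $N$, with probability at least $1-\eta$,*
$$|\Phi(S)-\delta^2|\le\min\{1,\ 5r(\beta+r)\}. \tag{7}$$
*The right side is at most*
$$\begin{cases}30\sqrt{kt/N}&\text{for every task},\\[2pt] 160\,kt/N&\text{for } ab \text{ and } a^2+b^2,\\[2pt] 20\sqrt{kt}\,N^{-3/4}+80\,kt/N&\text{for } a^2+b \text{ and } a+b^2.\end{cases}$$

*Proof.* The opening claim and part 1 are Proposition 1.

For part 2, note that $\Delta=(\beta+\tau)^2/(1-\varepsilon)-\beta^2$. Take $g\in\mathcal F_k$ and put $s=\|c\|_2$. By (2) and Cauchy–Schwarz,

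$$L_S(g)\ \ge\ (1-\varepsilon)s^2-2(\beta+\tau)s+1\ \ge\ 1-\frac{(\beta+\tau)^2}{1-\varepsilon}\ =\ \delta^2-\Delta .$$

In the other direction, the choice $c=v_G$ gives

$$\Phi(S)\ \le\ (1+\varepsilon)\beta^2-2(\beta^2-\beta\tau)+1\ =\ \delta^2+\varepsilon\beta^2+2\beta\tau\ \le\ \delta^2+\Delta .$$

This proves (6). The probabilistic form follows from Lemma 5, because $r\le\frac12$ implies $N\ge4kt$ and $\Delta$ is nondecreasing in $\varepsilon$ and $\tau$.

For part 3, both $\Phi(S)$ and $\delta^2$ lie in $[0,1]$, since $g=0$ has loss $1$. This settles (7) when $r>\frac12$, as then $5r^2>1$. When $r\le\frac12$ we have $\beta+r\le\frac32$, and part 2 bounds the error by

$$2r(\beta+r)^2+2\beta r+r^2\le5r(\beta+r).$$

In both cases the right side of (7) is at most $\frac{15}2r$, which is the first rate. For the other two, use Proposition 2 and $N\le p^2$. They give $\beta^2\le(k+1)/N\le r^2$ for the first pair of tasks and $\beta\le N^{-1/4}$ for the second. □

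In particular, if $r\le\delta^2/15$, then with probability at least $1-\eta$ no network has training loss below $\delta^2/2$. The two faster bounds hold for all $p$ and $N\le p^2$, so they include the proportional limit $N=\rho p^2$ in which the source states them.

## 5 RELATED WORK

**The dichotomy.** Kam et al. (2026) determine the expressible class of this network and classify the tasks of Proposition 2. They also state a floor $\delta^2-O(N^{-1/2})$, argued by uniform convergence with an unspecified dependence on the dimension. The source supplies the loss coupling, the bound (6) and the rates in $k$, $N$ and $\eta$. Theorems 6 and 7 are its results, apart from the explicit constants and the wider range of (7). The eigenvalue step in Theorem 6 and the closed form for $\Phi(S)$ are proved here as they are there. We replace its concentration argument and its derivation of (6).

**Random sampling of trigonometric polynomials.** Bass & Gröchenig (2004) study such Gram matrices for independent points. Gröchenig, Pötscher & Rauhut (2007) show that entrywise scalar bounds give a sample size of order $D^2\log D$ in dimension $D$, and they reach $D\log D$ by random-matrix methods. Cohen, Davenport & Leviatan (2013) treat general spaces with a matrix Chernoff bound. Those results allow arbitrary frequency sets. We use the fact that the frequencies here are consecutive. Le Gia & Mhaskar (2008), working on the sphere, also reduce a sampling inequality to finitely many scalar tail bounds.

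**Toeplitz matrices and scalar tails.** Neither of our two tools is new. In matrix language, Lemma 3 embeds the Toeplitz matrix $M_S-I$ in a circulant of order $2k+1$, whose eigenvalues are the numbers $\operatorname{avg}_SX_z$. Meckes (2007) bounds random Toeplitz matrices through their symbols, and Sen & Virág (2013) use a circulant embedding. The closest argument we know is that of Huang & Li (2024). They combine the same embedding with scalar tails and a union bound, for Toeplitz projections of subgaussian rank-one matrices. Lemma 4 is Bernstein's exponential-moment argument. Its step (5) is Maclaurin's inequality with the usual smoothing proof, and is also a special case of Hoeffding (1963, Theorem 4). Our contribution is to show that these tools give the whole dichotomy at its stated rates.

## 6 DISCUSSION

The training set enters the probabilistic argument through $4k+3$ real averages. Of these, $2k+1$ control norms on the class and $2k+2$ control correlation with the target. The entrywise argument loses $\sqrt k$ because it takes absolute values before adding the $k$ frequencies. The functions $X_z$ add them first, and orthogonality keeps the variance of the sum at order $k$.

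We have not optimised the constants. At the source's experimental values $k=6$ and $N=3763$, with $\eta=0.05$, formula (3) gives $r\approx0.42$. This meets the condition $r\le\frac12$, but is well above the deviation $0.046$ measured there.

The reduction depends on consecutive frequencies, which is the setting of both principal theorems. Appendix B.2 of the source also discusses arbitrary sets of characters. The eigenvalue sandwich and the deterministic bound (6) carry over to those sets unchanged, but we do not claim Lemmas 3 and 5 for them.

## A PROOFS

### A.1 Proposition 1

*The class.* By the binomial theorem each hidden unit is a combination of the $\phi_l$. Conversely, averaging over the $(k+1)$-th roots of unity $\zeta$ gives

$$\operatorname{avg}_\zeta\ \zeta^{-l}(\zeta\omega^a+\omega^b)^k=\binom kl\phi_l(a,b),\qquad 0\le l\le k .$$

These $k+1$ hidden units therefore span $\mathcal F_k$. Any further units can be given output weight zero.

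*Non-degeneracy.* By (1) and (2), $c^\dagger M_Sc=0$ exactly when $Q$ vanishes on $\xi(S)$. A nonzero polynomial of degree at most $k$ with this property exists exactly when $|\xi(S)|\le k$. Each value of $\xi$ is taken at $p$ points of $G$, so $N>kp$ forces $|\xi(S)|\ge k+1$.

*The closed form.* With $c^\star=M_A^{-1}v_A$, equation (2) reads

$$L_A(g)=(c-c^\star)^\dagger M_A(c-c^\star)+1-v_A^\dagger M_A^{-1}v_A .$$

The first term is nonnegative and vanishes at $c=c^\star$. For $A=G$, use $M_G=I$. □

### A.2 Proposition 2

*Linear tasks.* The character $\omega^{ma+nb}$ equals some $\phi_l$ exactly when $(m,n)=(l,k-l)$ with $0\le l\le k$, that is, when $m+n=k$. Otherwise it is orthogonal to every $\phi_l$.

*The product.* For $f=ab$ we have $(v_G)_l=\operatorname{avg}_{a,b}\,\omega^{-la}\omega^{b(a-k+l)}$. The average over $b$ vanishes unless $a=k-l$. Hence each of the $k+1$ coefficients has modulus $1/p$.

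*Tasks with squares.* Put $\gamma(u)=\operatorname{avg}_{a\in\mathbb Z_p}\omega^{a^2-ua}$. Expanding the square and writing the two variables as $a+d$ and $a$,

$$|\gamma(u)|^2=\operatorname{avg}_d\Big(\omega^{d^2-ud}\operatorname{avg}_a\omega^{2da}\Big)=\frac1p ,$$

because $p$ is odd and only $d=0$ contributes. For $a^2+b^2$, each coefficient $(v_G)_l=\gamma(l)\gamma(k-l)$ has modulus $1/p$. For $a^2+b$, the only nonzero coefficient is $(v_G)_{k-1}=\gamma(k-1)$. For $a+b^2$, it is $(v_G)_1=\gamma(k-1)$. Summing the squared moduli gives the stated values of $\beta^2$. □
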